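# Three Derivatives Are Necessary and Sufficient for Memoryless, Stiffness-Uniform Residual Tracking through Three or More Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law that replaces an optimizer must cope with stiff costs, because constraints enter through steep penalties. For a first-order plant without equality constraints, the Dual Cost–Constraint projection (DCC) of Hu and Haddadin does this with the gradient and the Hessian alone. Its gradient residual decays at a chosen rate into a tube proportional to the drift of the gradient at the plant, however large the Hessian is. We determine how many derivatives of the cost are needed to keep this guarantee on a chain of $n$ integrators. The costs are time-variant and strongly convex with a known modulus, and the laws are continuous and memoryless. In every dimension the answer is exactly $\min\{n,3\}$. Thus no gradient–Hessian law has the guarantee for $n\ge3$, whereas one scalar of third order restores it for every $n$ and every initial state. For $n\ge4$ the impossibility persists when the drift is bounded uniformly in space. Under a Nagumo growth condition on the law, with the drift measured at the plant, the answer becomes exactly $n$.

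## 1 Introduction

Many control tasks ask a plant to follow the minimizer of a changing cost. A closed-form feedback does so by evaluating the cost and some of its derivatives at the current position. The number of derivatives matters, since each further order is a larger tensor to model and evaluate. Stiffness matters too, since an accurate penalty has a very large Hessian.

Newton-type flows handle first-order plants [1, 2]. Without equality constraints, DCC [1] is the flow $\dot\theta=-KR^{-1}r$, where $r$ and $R$ are the gradient and Hessian of a penalized cost $\rho(t,\theta)$. Write $\delta(t)=\partial_t\nabla\rho(t,\theta(t))$ for the *drift*. Then $\d r/dt=-Kr+\delta$, so

$$|r(t)|\le |r(0)|\,e^{-Kt}+K^{-1}\sup_{s\le t}|\delta(s)|. \tag{1}$$

No upper bound on $R$ appears. If the constraints are fixed and only the objective moves, the tube radius does not involve the penalty parameters.

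Plants with inertia are harder. Hu and Haddadin propose a gradient–Hessian controller for a chain of $n$ integrators, simulate it for $n=7$, and leave its analysis open [1, Outlook II]. Earlier approaches use further resources:

- Zheng, Simpson-Porco and Mallada [3] impose a stable linear equation of order $n$ on the gradient. This is the closest earlier work. It gives exact asymptotic tracking and reads derivatives of the cost up to order $n+1$. Third derivatives already occur for double integrators [4].
- The high-order flows of Muehlebach and Jordan [5] use only gradients. They need a known bound on the Hessian, and they evaluate the gradient away from the plant.
- Funnel and prescribed-performance controllers [6, 7] avoid derivatives by using singular gains. They need a clock and a funnel containing the initial error.

We know of no earlier lower bound on the number of derivatives that a memoryless law must read. Here we find this number exactly for the guarantee (1).

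## 2 Results

### 2.1 Problem class

After cancelling the plant nonlinearity as in [1], the chain is

$$\theta^{(n)}=u,\qquad \theta\in\mathbb R^d,\qquad x=(\theta,\dot\theta,\dots,\theta^{(n-1)}). \tag{2}$$

Costs satisfy $\nabla^2\rho\succeq I$, so $|r|$ bounds the distance to the minimizer. A *law of order $k$* is a continuous function of $x$ and of the partial derivatives of $\rho$ in $(t,\theta)$, up to total order $k$, at the current point. We ask one law to achieve, for all costs and initial states,

$$|r(t)|\le\gamma\,e^{-Kt}+K^{-1}\sup_{s\le t}|\delta(s)|. \tag{3}$$

The factor $\gamma$ may depend continuously on what the law reads at time zero. It must vanish for a plant resting at a stationary minimizer. A law is *tame* if speeding up the plant and the cost by a factor $\Omega$ increases its output by $o(\Omega^n)$. Section S1 gives precise definitions.

### 2.2 The exact number of derivatives

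The least order that achieves (3) is as follows, in every dimension (Theorem 1).

| Number of integrators $n$ | 1 | 2 | 3 | $n\ge4$ |
|---|---|---|---|---|
| All continuous laws | 1 | 2 | 3 | **3** |
| Tame laws | 1 | 2 | 3 | **$n$** |

### 2.3 The Hessian is not enough

For $n\ge3$, no continuous gradient–Hessian law achieves (3). This includes every continuous gain schedule for the controller of [1]. For $n\ge4$, no such law keeps the residual within any constant multiple of $\sup_{t,\vartheta}|\partial_t\nabla\rho(t,\vartheta)|$, even when started at rest at the minimizer (Theorem 2).

### 2.4 One scalar of third order is enough

Let $h=\operatorname{tr}R$. For every $n\ge2$, some continuous law achieves (3) while reading only $\dot\theta,\dots,\theta^{(n-1)}$, $r$, $h$, and the rate $\dot h$ along the motion. For every time-invariant cost, it drives the whole state to rest at the minimizer.

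## 3 Discussion

The extension of DCC to high-order plants needs third derivatives if (1) is to survive. Derivatives beyond the third can be traded for growth of the law: a tame law needs all $n$, and a faster-growing law needs three.

The order-three law is an existence result. It is built with partitions of unity, and we prove no bound on its input that is uniform in the stiffness. Equality constraints are not treated.

The lower bounds use time-variant costs and concern the gradient residual. They do not exclude local convergence of the controller of [1] with cost-dependent constants. With the drift bounded uniformly in space, we leave open the case $n=3$ and the exact order for tame laws.

## 4 Methods

**Lower bounds.** A plant that meets a stiff wall must brake violently, which makes its higher derivatives large. This is a form of peaking [8]. We remove the wall in the middle of the braking. A gradient–Hessian law has no time to react, and the plant is thrown away from the minimizer. For tame laws we repeat the argument once for each derivative of the Hessian.

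**Construction.** We backstep with two functions. One certifies (3), and the other excludes finite escape. Where the first depends on $h$, we move its minimum in the new variable to infinity. Its gradient in that variable then never vanishes, so no derivative of $\dot h$ is needed. This adapts the singular gains of [6, 7] to a law that is continuous everywhere. Near equilibrium we use homogeneous backstepping, following [10, 11]. The patching argument is Artstein's [12], and the final correction is a pointwise minimum-norm formula [13].

# Supplementary Information

## S1 System and problem class

Vector norms are Euclidean, except that $|x|=\max_{0\le i<n}|\theta^{(i)}|$. Put $\nu(x)=\max_{1\le i<n}|\theta^{(i)}|$. Along every trajectory, $\dot r=R\dot\theta+\delta$.

**Assumption 1.** The cost is of class $C^{\max\{k,2\}}$ and satisfies $\nabla^2\rho\succeq I$. The function $\partial_t\nabla\rho$ is bounded on $[0,T]\times\mathbb R^d$ for each $T$.

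**Definition 1.** The *data* are $(x,J)$, where $J$ lists $\partial_t^a\nabla^b\rho(t,\theta)$ for $a+b\le k$. A *law of order $k$* is a continuous function $u=F(x,J)$. Data are *quiescent* if $\dot\theta,\dots,\theta^{(n-1)}$, the gradient, and all entries with $a\ge1$ vanish.

**Definition 2.** Let $\Omega$ be the largest of the numbers $|\theta^{(i)}|^{1/i}$ for $1\le i<n$ and $|\partial_t^a\nabla^b\rho|^{1/a}$ for $a\ge1$. A law is *tame* if $F=o(\Omega^n)$ as $\Omega\to\infty$, uniformly for bounded $\theta$ and bounded entries with $a=0$.

This is a Nagumo-type condition [9]. The controller of [1] satisfies it.

**Problem 1.** Given $K>0$, find a law and a continuous function $\gamma\ge0$ of the data that vanishes at quiescent data, with the following property. For every cost satisfying Assumption 1, every maximal solution exists for all $t\ge0$ and satisfies (3), with $\gamma$ evaluated at the initial data.

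## S2 Overview

**Theorem 1.** Let $n,d,k\ge1$ and $K>0$.

1. A law of order $k$ solves Problem 1 if and only if $k\ge\min\{n,3\}$.
2. A tame law of order $k$ solves Problem 1 if and only if $k\ge n$.

Both statements concern the existence of such a law.

*Proof.* Necessity follows from Lemmata 3 and 4, and sufficiency from Lemmata 5 and 7. ∎

**Theorem 2.** Let $n\ge4$, $d\ge1$ and $k\le2$. There is no law of order $k$ and constant $C$ such that, for every $C^\infty$ cost satisfying Assumption 1, every solution with quiescent initial data obeys

$$|r(t)|\le C\sup_{s\le t}\ \sup_{\vartheta\in\mathbb R^d}|\partial_s\nabla\rho(s,\vartheta)| \tag{4}$$

for as long as it exists.

*Proof.* See Section S3.4. ∎

## S3 Lower bounds

**Lemma 1.** For every $B$ there are $T_1\in(0,1]$ and $C_1$ with the following property. Suppose that $|x(t_0)|\le2$, and that $|u|\le B$ for as long as $|x|\le3$. Then $|x|\le3$ on $I=[t_0,t_0+T_1]$. If also $\theta$ stays within $\eta\le1$ of a fixed point on $I$, then $|\theta^{(i)}|\le C_1\eta^{1-i/n}$ on $I$ for $1\le i<n$.

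*Proof.* Take $T_1=1/(B+3)$ and apply the interpolation inequality (16). ∎

### S3.1 Test costs

In Sections S3.1–S3.3, suppose that a law of order $k\le n-1$ solves Problem 1. Fix a unit vector $e_1$ and $\epsilon\in(0,\frac12)$. Fix a smooth convex $\Phi$, with bounded gradient and Hessian, that equals $\frac12|\cdot|^2$ near $0$.

Let $L(t)$ be a smooth real function vanishing near $t=0$, and put $H=1+e^L$. Given a $C^n$ curve $\theta$, define $r$ by $\dot r=H\dot\theta$ and $r(0)=0$. Set

$$\rho(t,\vartheta)=\langle r(t),\vartheta-\theta(t)\rangle+\tfrac12|\vartheta-\theta(t)|^2+(H(t)-1)\,\Phi(\vartheta-\theta(t)). \tag{5}$$

This cost satisfies Assumption 1. Along the curve, its gradient is $r$, its Hessian is $HI$, and its drift is zero.

Differentiate (5) at most $k$ times and set $\vartheta=\theta(t)$. In a nonzero term, at most $k-1$ derivatives fall on $r$ and at most $k-2$ on $H$. Hence each entry of $J$ is a polynomial in $r$, $H,\dots,H^{(k-2)}$ and $\dot\theta,\dots,\theta^{(k)}$. If $\theta^{(i)}$ is given weight $i$, an entry with $a$ time derivatives has weight at most $a$.

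The curve is therefore a closed-loop trajectory for (5) whenever it solves

$$\theta^{(n)}=\hat F(x,r,L,\dots,L^{(k-2)}),\qquad \dot r=H\dot\theta, \tag{6}$$

where $\hat F$ is a fixed continuous function. An *experiment* is a choice of $L$ together with a solution of (6) on a compact interval $[0,T]$, starting from $x=(0,\epsilon e_1,0,\dots,0)$ and $r=0$.

**Lemma 2.** All experiments satisfy $|r|\le\gamma_\epsilon$, where $\gamma_\epsilon\to0$ as $\epsilon\to0$. Moreover, there is no $T_0>0$ such that every $L$ admits an experiment on $[0,T_0]$ with $\langle\dot\theta,e_1\rangle\ge\epsilon/2$ throughout.

*Proof.* Extend the curve beyond $T$ in any $C^n$ way and apply (3) to the cost (5). All experiments have the same initial data, and these tend to quiescent data as $\epsilon\to0$. This proves the first assertion. In the second situation, $\langle r(T_0),e_1\rangle\ge\frac\epsilon2\int_0^{T_0}H$, which can be made arbitrarily large. ∎

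To *switch off* $L^{(a)}$ after an experiment, multiply it by a smooth cutoff falling from $1$ to $0$ on $[T,T+\tau]$. Recover the lower derivatives by integration. On this interval, $L,\dots,L^{(a)}$ stay bounded as $\tau\to0$, and $L,\dots,L^{(a-1)}$ change by $O(\tau)$.

### S3.2 Arbitrary continuous laws

**Lemma 3.** No law of order $k<\min\{n,3\}$ solves Problem 1.

*Proof.* Take $\epsilon$ so small that $\gamma_\epsilon\le1$.

Let $n=2$ and $k=1$. Then $\hat F$ does not involve $L$, so $|\ddot\theta|$ is bounded independently of $L$ while $|x|\le1$. Hence $|\dot\theta-\epsilon e_1|\le\epsilon/2$ on an interval independent of $L$. This contradicts Lemma 2.

Let $n\ge3$ and $k\le2$. While $|x|\le1$ we have $|\ddot\theta|\le1$, so $\langle\dot\theta,e_1\rangle\ge\epsilon/2$ up to time $\epsilon/2$. By Lemma 2, some experiment first reaches $|x|=1$ at a time $T\le\epsilon/2$. Then $|\theta(T)|<1$, so $\nu(x(T))=1$.

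Switch off $L$. The right side of (6) contains no derivative of $L$, so the state changes by $O(\tau)$. For small $\tau$ we obtain $|x|\le2$ and $\nu(x)\ge\frac12$ at time $T+\tau$.

From then on $H=2$. Thus $|u|\le B$ while $|x|\le3$, with $B$ independent of $\epsilon$. Since $r-2\theta$ is constant, $\theta$ stays within $\gamma_\epsilon$ of a fixed point. Lemma 1 gives $\frac12\le C_1\gamma_\epsilon^{1/n}$, which is false for small $\epsilon$. ∎

**Remark 1.** The argument for $n=2$ also applies to the controller of [1], because $|R^{-1}r|\le|r|$. So that controller fails (3) for every $n\ge2$ and all gains.

### S3.3 Tame laws

**Lemma 4.** No tame law of order $k\le n-1$ solves Problem 1.

*Proof.* By Lemma 3 we may assume $n\ge3$. Fix $\epsilon$. Equation (6) involves at most $L,\dots,L^{(n-3)}$.

*An a priori bound.* Consider a part of an experiment of length at least $T_1$ on which $\theta$ and $L,\dots,L^{(n-3)}$ are bounded. Put $S=\sup|\theta^{(n)}|$ there. Inequality (16) and the weight count in Section S3.1 give $\Omega^n\le C(1+S)$. Tameness gives $S\le\eta C(1+S)+C_\eta$ for every $\eta>0$. Hence $S$ and the whole state are bounded in terms of $T_1$ and the assumed bounds.

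Integration by parts gives

$$\theta(t)-\theta(t_0)=\Big[\frac rH\Big]_{t_0}^{t}+\int_{t_0}^t\frac{r\dot H}{H^2}. \tag{7}$$

So $\theta$ is bounded on finite intervals. It follows that every experiment can be continued indefinitely, for every continuation of $L$.

*Descending induction.* For $a=n-3,\dots,0$ we prove the following statement.

> $(C_a)$ For every $M$ there is $M'$ with this property. If $|\theta|\le M$ and $|L^{(j)}|\le M$ for $0\le j<a$ at the end of an experiment, then $|\theta^{(i)}|\le M'$ there for $1\le i\le a+2$.

For $a=n-3$, switch off $L^{(n-3)}$. The right side of (6) stays bounded as $\tau\to0$, so for small $\tau$ the state changes by at most $1$. On the next unit interval, $L$ is a polynomial with coefficients bounded in terms of $M$. By (7), $\theta$ is bounded there in terms of $M$. The a priori bound proves $(C_{n-3})$.

Assume $(C_{a+1})$, and take an experiment as in $(C_a)$. Switch off $L^{(a)}$. During the switch, $L,\dots,L^{(a)}$ are bounded independently of $\tau$. While $|\theta|\le M+1$, statement $(C_{a+1})$ therefore bounds $\dot\theta,\dots,\theta^{(a+3)}$ independently of $\tau$. Hence $\theta,\dots,\theta^{(a+2)}$ change by at most $1$ if $\tau$ is small.

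At the end of the switch, $L^{(a)}=0$, and $\theta$ and the lower derivatives of $L$ are bounded by $M+1$. Applying $(C_{a+1})$ with $M+1$ proves $(C_a)$.

*Conclusion.* By $(C_0)$, both $\dot\theta$ and $\ddot\theta$ are bounded while $|\theta|\le1$, independently of $L$. Thus $\langle\dot\theta,e_1\rangle\ge\epsilon/2$ on an interval independent of $L$. This contradicts Lemma 2. ∎

### S3.4 Drift bounded uniformly in space

*Proof of Theorem 2.* Suppose (4) holds, and let $\epsilon\to0$. Implied constants are independent of $\epsilon$. Write $\theta_1=\langle\theta,e_1\rangle$, $T=2C+4$ and $\tau=\epsilon^{2/3}$.

*Step 1: set the plant in motion.* Let $\rho_0=\frac12|\vartheta-\epsilon c(t)e_1|^2$. Here $c$ is a fixed smooth function vanishing near $0$, with $0\le\dot c\le1$ and $\dot c=1$ for $t\ge1$. Start at $x=0$.

By (4), $|\theta-\epsilon ce_1|\le C\epsilon$. Applying Lemma 1 on consecutive intervals gives

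$$|\theta^{(i)}|=O(\epsilon^{1-i/n})\quad\text{on }[0,T],\qquad 0\le i<n. \tag{8}$$

Since $\theta_1(T)-\epsilon T/2\ge\epsilon$, there is a first time $t_0\le T$ with $\theta_1(t_0)-\epsilon t_0/2=\epsilon$. At this time $\dot\theta_1\ge\epsilon/2$, and $\theta_1$ exceeds all its earlier values.

Consider any continuation with $|x|\le3$ on $[t_0,t]$, where $t\le t_0+3\tau$. Taylor's formula and (8) give

$$|\dot\theta(t)-\dot\theta(t_0)|=O\Big(\sum_{i=2}^{n-2}\epsilon^{1-i/n}\tau^{i-1}+\tau^{n-2}\Big)=o(\epsilon),$$

because $n\ge4$. Consequently, every such continuation satisfies

$$\dot\theta_1\ge\epsilon/4,\qquad|\theta|=O(\epsilon). \tag{9}$$

*Step 2: place a wall.* Add to the cost a smooth convex function $\Psi(\vartheta_1)$ that vanishes for $\vartheta_1\le\theta_1(t_0)$ and has $\Psi'(\theta_1(t_0)+\epsilon\tau/4)\ge1$. The trajectory up to $t_0$ remains a solution, and the drift is still at most $\epsilon$.

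If $|x|<1$ throughout $[t_0,t_0+\tau]$, then (9) forces $|r|\ge1-O(\epsilon)$, contrary to (4). So $|x|$ first reaches $1$ at some $t_1\le t_0+\tau$. By (9), $\nu(x(t_1))=1$. By (4) and (9), $\Psi'(\theta_1(t_1))=O(\epsilon)$.

*Step 3: cut the wall short.* Multiply $\Psi''$ by a smooth cutoff falling from $1$ to $0$ on $[\theta_1(t_1),\theta_1(t_1)+\eta]$, and integrate twice. Keep the name $\Psi$. The trajectory up to $t_1$ remains a solution.

The law reads at most two derivatives, so its data stay bounded as $\eta\to0$. By (9), the plant leaves the cutoff interval at a time $t_2$ that tends to $t_1$. For small $\eta$ we obtain

- $t_2\le t_0+2\tau$ and $|x|\le2$ on $[t_0,t_2]$;
- $\nu(x(t_2))\ge\frac12$;
- $0\le\Psi'=O(\epsilon)$ everywhere.

*Step 4: erase the wall.* Multiply $\Psi$ by a smooth function of time that falls from $1$ to $0$ on $[t_2,t_2+\tau]$, with $j$-th derivative $O(\tau^{-j})$. The drift is now $O(\epsilon/\tau)=O(\epsilon^{1/3})$, uniformly in space.

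While $|x|\le3$ during the erasure, (9) keeps the plant beyond the wall. There $\Psi''=0$, $\Psi'=O(\epsilon)$ and $\Psi=O(\epsilon^2)$. So the wall contributes $o(1)$ to the data during the erasure, and nothing afterwards.

Lemma 1 therefore applies at $t_2$, with $B$ independent of $\epsilon$. By (4), $|\theta|=O(\epsilon^{1/3})$ on $[t_2,t_2+T_1]$. Hence $\frac12\le\nu(x(t_2))=O(\epsilon^{1/(3n)})$, a contradiction. ∎

## S4 Construction of the laws

### S4.1 A tame law of order $n$

The following law is a variant of the one in [3].

**Lemma 5.** Put $e=\dot\theta+Kr$. The equation $(\frac d{dt}+2K)^{n-1}e=0$ defines a tame law of order $n$ that solves Problem 1.

*Proof.* By the chain rule, $r^{(j)}$ is a polynomial in $\dot\theta,\dots,\theta^{(j)}$ and derivatives of $\rho$ of order at most $j+1$. It is $O(1+\Omega^j)$ and vanishes at quiescent data. Solving the equation for $\theta^{(n)}$ thus gives a tame law of order $n$.

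For $n=1$ we have $\dot r=-KRr+\delta$, which gives (3). For $n\ge2$ we have $|e|+|\dot e|\le\gamma_1e^{-3Kt/2}$, where $\gamma_1$ is continuous in the initial data and vanishes at quiescent data. Also

$$\ddot\theta=-KR\dot\theta-K\delta+\dot e.$$

Since $R\succeq I$,

$$|\dot\theta(t)|\le\big(|\dot\theta(0)|+2\gamma_1/K\big)e^{-Kt}+\sup_{s\le t}|\delta(s)|.$$

Now $r=(e-\dot\theta)/K$ gives (3). On finite intervals, $\theta$ and $\dot\theta$ are bounded. The identities $\theta^{(j+1)}=e^{(j)}-Kr^{(j)}$ bound the remaining states in turn. So all solutions are global. ∎

### S4.2 Backstepping with two functions

Let $n\ge2$ and $1\le i\le n-1$. Consider the auxiliary chain

$$\dot\xi_1=\xi_2+\Delta,\quad\dot\xi_2=\xi_3,\quad\dots,\quad\dot\xi_i=v,$$

with disturbance $\Delta$ and a scalar signal $h>0$. For $i=1$ the chain is $\dot\xi_1=v+\Delta$. Write $z=(h,\xi)\in(0,\infty)\times\mathbb R^{di}$, and call $\{\xi=0\}$ the *axis*. With $\partial_j=\nabla_{\xi_j}$, define

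$$\mathcal L_vU=\sum_{j<i}\langle\partial_jU,\xi_{j+1}\rangle+\langle\partial_iU,v\rangle,\qquad \mathcal H_vU=\mathcal L_vU+6hU^{1/8}|\partial_1U|+8U.$$

Along the chain, $\dot U=\mathcal L_vU+\langle\partial_1U,\Delta\rangle+\dot h\,\partial_hU$.

Give $\xi_j$ the weight $n+1-j$, and put $Q=4n-2$. Suppose $U$ is homogeneous of degree $2Q$ in $\xi$, and give $v$ the weight $n-i$. Then the three terms of $\mathcal H_vU$ have degrees $2Q-1$, $2Q-\frac12$ and $2Q$. So a strictly negative first term dominates near the axis. We call this the *degree comparison*.

**Lemma 6.** For each $1\le i\le n-1$ there are nonnegative $C^1$ functions $U,W$, a continuous $\Lambda\ge0$, and a continuous map $\alpha(z)\in\mathbb R^d$ that is $C^1$ off the axis, with the following properties.

(a) $U\ge(h|\xi_1|)^8$. If $U\to0$ while $h$ stays in a compact set, then $\xi\to0$.

(b) Near the axis, $U=U^0(\xi)$ and $\alpha=\alpha^0(\xi)$. Here $U^0$ is $C^1$, positive definite and homogeneous of degree $2Q$. The map $\alpha^0$ is homogeneous of degree $n-i$ and $C^1$ off $0$. Also $\mathcal L_{\alpha^0}U^0<0$ off $0$.

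(c) $\mu:=-\mathcal H_\alpha U-\Lambda|\partial_hU|$ is positive off the axis.

(d) On an open set $O$ containing $D:=\operatorname{supp}\partial_hU$, there is a $C^1$ unit vector field $q$ with $\langle\partial_iU,q\rangle\ge0$. The inequality is strict wherever $\partial_hU\ne0$.

(e) $W$ and $\Lambda$ tend to infinity as $|\xi|\to\infty$, locally uniformly in $h$. Under $v=\alpha$ we have $\dot W\le i(1+|\Delta|^2+\dot h^2)$.

*Proof.* For $i=1$, take

$$U^0=|\xi_1|^{8-4/n},\qquad\alpha^0=-|\xi_1|^{-1/n}\xi_1,\qquad U=U^0+\big(2h^4|\xi_1|^4-\sqrt{U^0}\big)_+^2,$$

together with $W=\frac12|\xi_1|^2$, $\Lambda=|\xi_1|$ and $q=\xi_1/|\xi_1|$.

Properties (a) and (d) hold, since $U$ has positive radial derivative off the axis. At each point off the axis, a large negative multiple $v$ of $\xi_1$ satisfies both $\mathcal H_vU+\Lambda|\partial_hU|<0$ and $\langle\xi_1,v\rangle+|\xi_1|^2<1$. Near the axis, $\alpha^0$ satisfies both by the degree comparison. Patching (Section S5) gives $\alpha$, and (b), (c) and (e) follow.

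Now assume the lemma for some $i\le n-2$. Treat $v=\xi_{i+1}$ as a state, with new input $w$. Put $p=\partial_iU$ and $y=v-\alpha(z)$. Then

$$\mathcal H_vU=-\mu-\Lambda|\partial_hU|+\langle p,y\rangle. \tag{10}$$

**Step 1: the homogeneous part.** Let $\phi(v)=|v|^{Q/(n-i)}$, and set

$$B=\phi(v)-\phi(\alpha^0)-\langle\nabla\phi(\alpha^0),v-\alpha^0\rangle,\qquad\psi^0=\big(B-c_0\sqrt{U^0}\big)_+^2.$$

The functions $\phi(\alpha^0)$, $\nabla\phi(\alpha^0)$, $\langle\nabla\phi(\alpha^0),\alpha^0\rangle$ and $\sqrt{U^0}$ are $C^1$ off $0$. They are homogeneous of degree greater than $n$, the largest weight, so they are $C^1$ everywhere. Hence $B$ and $\psi^0$ are $C^1$. Strict convexity gives $B>0$ and $\langle\partial_vB,v-\alpha^0\rangle>0$ for $v\ne\alpha^0$.

By compactness of $\{U^0=1\}$, we can choose $c_0>0$ so that $\mathcal L_vU^0<0$ at all nonzero points of $\{\psi^0=0\}$. The function $U^{0+}=U^0+\psi^0$ is positive definite and homogeneous of degree $2Q$.

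At each nonzero point, some $w$ makes $\mathcal L_wU^{0+}$ negative. Indeed, either $\psi^0>0$ and $\partial_vU^{0+}\ne0$, or $\psi^0=0$ and $\mathcal L_wU^{0+}=\mathcal L_vU^0$. Patch these choices on the unit sphere and extend homogeneously. This gives $\alpha^{0+}$, of degree $n-i-1\ge1$, with $\mathcal L_{\alpha^{0+}}U^{0+}<0$ off $0$.

By the degree comparison, the axis has an open neighborhood $G$ on which $U=U^0$, $\alpha=\alpha^0$, and

$$\mathcal H_vU<0\quad\text{whenever }\xi\ne0\text{ and }\psi^0=0. \tag{11}$$

Note that $G\cap D=\emptyset$.

**Step 2: the new functions.** Choose smooth functions $\zeta(z),s(z)\in[0,1]$ such that

- $\zeta=1$ near the axis, and $\operatorname{supp}\zeta\subset G$;
- $s=0$ on $D$, and $\operatorname{supp}(1-s)\subset O\setminus\operatorname{supp}\zeta$.

Put $b=(1-s)q$, extended by zero. Off the axis, choose a smooth $\varrho>0$ with $\varrho|p|<\mu$, and define

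$$E=s|y|^2+2\langle b,y\rangle,\qquad\psi^1=\Big(e^{E}-e^{s\varrho^2-(1-s)^2/s}\Big)_+^2.$$

The second exponential is read as $0$ when $s=0$, so $\psi^1$ is $C^1$. Completing the square shows that

$$\psi^1=0\iff s>0\ \text{ and }\ |y+b/s|\le\varrho. \tag{12}$$

Where $\psi^1>0$, the gradient $\partial_v\psi^1$ is a positive multiple of the nonzero vector $\tilde q:=sy+b$.

Let $\varepsilon(z)>0$ be a smooth function off the axis, to be chosen in Step 4. Define

$$\psi=\zeta\psi^0+(1-\zeta)\varepsilon\psi^1,\qquad\varphi=\zeta B+\tfrac12(1-\zeta)|y|^2,$$

$$U^+=U+\psi,\qquad W^+=W+\varphi,\qquad\Lambda^+=\Lambda+\min\Big\{|y|,\ \frac{\mu/2+|y|\langle p,q\rangle}{|\partial_hU|}\Big\}.$$

The quotient is read as $+\infty$ when $\partial_hU=0$.

Both $\psi$ and $\varphi$ are nonnegative and $C^1$, so their differentials vanish at their zeros. On $\operatorname{supp}\zeta$ we have $\tilde q=y=v-\alpha^0$. Therefore

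$$\langle\partial_v\psi,\tilde q\rangle>0\ \text{ if }\psi>0,\qquad\langle\partial_v\varphi,y\rangle>0\ \text{ if }y\ne0. \tag{13}$$

If $z\in D$, then $\zeta=s=0$, and so $\psi>0$ for every $v$.

By (c) and (d), $\Lambda^+$ is continuous. It tends to infinity when $z$ converges and $|y|\to\infty$. Indeed, at the limit of $z$ either $\partial_hU=0$ or $\langle p,q\rangle>0$, and in both cases the quotient tends to infinity. Thus $\Lambda^+$ has the growth required in (e), and so does $W^+$.

Property (a) passes to $U^+$, because $U^+\ge U$ and $U^+=U^{0+}$ wherever $\zeta=1$.

**Step 3: two inequalities.** At each $(z,v)$ off the new axis, we seek $w$ satisfying

$$\mathcal H_wU^++\Lambda^+|\partial_hU^+|<0, \tag{14}$$

$$\langle\partial_iW,y\rangle+\mathcal L_w\varphi+|\partial_1\varphi|^2+|\partial_h\varphi|^2<1. \tag{15}$$

Both are affine in $w$, with gradients $\partial_v\psi$ and $\partial_v\varphi$. If $y=0$, then (15) holds for every $w$.

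If $\psi=0$, then (14) holds for every $w$. To see this, note that $\xi\ne0$ and $z\notin D$, so (14) reduces to $\mathcal H_vU<0$. For $\zeta>0$ this is (11). For $\zeta=0$, (12) gives

$$\langle p,y\rangle\le-\langle p,b\rangle/s+\varrho|p|<\mu,$$

and (10) applies.

By (13), the two inequalities thus have a common solution unless both gradients are nonzero and antiparallel. In that exceptional case $b\ne0$, since otherwise both gradients have positive inner product with $y$. So $\zeta=0$ near $z$, and $\partial_v\varphi=y$. Since $sy+b$ is then a negative multiple of $y$,

$$y=-\lambda q,\qquad\lambda>0,\qquad s\lambda\le1-s.$$

**Step 4: the exceptional points.** Below, $a_0,a_1,a_2$ are nonnegative functions of $z$, locally bounded on $\operatorname{supp}(1-s)$ and independent of $\varepsilon$.

The left side of (15) is at most $a_0(|y|+|y|^2)+\langle y,w\rangle$. Hence $w=-(a_0+a_0^2)y$ satisfies (15). We show that it also satisfies (14).

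If $\psi$ is replaced by zero, (10) and the definition of $\Lambda^+$ bound the left side of (14) by

$$-\mu-\lambda\langle p,q\rangle+\big(\mu/2+\lambda\langle p,q\rangle\big)=-\mu/2.$$

At an exceptional point,

$$E=s\lambda^2-2(1-s)\lambda\le-(1-s)\lambda\le1-\lambda.$$

Writing $\nabla$ for the gradient in all variables, we obtain

$$\psi^1+|\nabla\psi^1|\le a_1(1+\lambda)^2e^{-\lambda}.$$

The quantities $v$, $w$ and $\Lambda^+$ grow at most linearly in $\lambda$. Also $(U+\psi)^{1/8}\le U^{1/8}+\psi^{1/8}$. So if $\varepsilon+|\nabla\varepsilon|\le1$, restoring $\psi=\varepsilon\psi^1$ adds at most

$$a_2\,(\varepsilon+|\nabla\varepsilon|)^{1/8}$$

to the left side of (14), uniformly in $\lambda$.

Choose $\varepsilon$ so that this is less than $\mu/2$ on $\operatorname{supp}(1-s)$. A locally finite sum of bump functions with sufficiently small positive coefficients does so. Now (14) and (15) have a common solution at every point off the new axis.

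**Step 5: closing the induction.** Near the new axis, $U^+=U^{0+}$. There $\alpha^{0+}$ satisfies (14) off the axis, by the degree comparison. It satisfies (15) by continuity, since the left side vanishes on the axis. Patching gives $\alpha^+$ with (b) and (c).

Under $w=\alpha^+$, (15) and Young's inequality give

$$\dot W^+\le\dot W\big|_{v=\alpha}+1+|\Delta|^2+\dot h^2.$$

This proves (e).

For (d), take $q^+=\tilde q/|\tilde q|$ on $O^+=\{\xi\ne0,\ \tilde q\ne0\}$. If $\psi=0$, then $z\notin D$, so $\partial_hU^+=0$. Hence (13) gives the required inequalities.

It remains to check that $\partial_hU^+$ vanishes near every point outside $O^+$. Near a point with $\xi=0$, we have $U^+=U^{0+}$, which is independent of $h$. Suppose instead that $\xi\ne0$ and $\tilde q=0$. Then $v$ is the center of the ball in (12), so $\psi^1=0$ nearby. If moreover $z\in\operatorname{supp}\zeta$, then $v=\alpha^0$, and $\psi^0=0$ nearby. In either case $\psi=0$ nearby, and hence $\partial_hU^+=0$ nearby. ∎

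### S4.3 The law of order three

**Lemma 7.** For $n\ge2$, Problem 1 is solved by a continuous function of $\dot\theta,\dots,\theta^{(n-1)}$, $r$, $h=\operatorname{tr}R$ and $\dot h$. For a time-invariant cost, the state converges to rest at the minimizer.

*Proof.* Apply Lemma 6 with $i=n-1$. Set

$$\xi_1=\dot\theta+r,\qquad\xi_j=\theta^{(j)}\ \ (j\ge2),\qquad\Delta=\dot r.$$

These variables obey the auxiliary chain with input $u$. The rate

$$\dot h=\partial_t\operatorname{tr}\nabla^2\rho+\langle\nabla\operatorname{tr}\nabla^2\rho,\dot\theta\rangle$$

is a function of the data of order three. With $p=\partial_{n-1}U$, define

$$\boxed{\ u=\alpha-\frac{\big(\mathcal H_\alpha U+\dot h\,\partial_hU\big)_+}{|p|^2}\,p\ }$$

where the correction is zero whenever its numerator is zero.

*Continuity.* By (b) and (c), the numerator vanishes near every point at which $\partial_hU=0$. At all other points $p\ne0$, by (d). So the law is continuous. By (c), it equals $\alpha$ whenever $|\dot h|\le\Lambda$.

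*Decay.* By construction, $\mathcal H_uU+\dot h\,\partial_hU\le0$. Put $N=U^{1/8}$, so that $N\ge h|\xi_1|$. Then $\dot N\le-N$ whenever $N>0$ and $|\Delta|\le6hN$.

We have $\dot r=R(\xi_1-r)+\delta$ and $I\preceq R\preceq hI$. Let $V=\max\{|r|,4N\}$, and suppose $V>4|\delta|$.

- If $V=|r|$, then $\frac d{dt}|r|\le-|r|+N+|\delta|\le-V/2$.
- If $V=4N$, then $|\Delta|\le N+4hN+N\le6hN$, so $\frac d{dt}(4N)\le-V$.

The upper right derivative of $V$ is therefore at most $-V/2$. Hence

$$|r(t)|\le V(t)\le\max\Big\{V(0)e^{-t/2},\ 4\sup_{s\le t}|\delta(s)|\Big\}.$$

The value $V(0)$ is continuous in the initial data and vanishes at quiescent data. Running the law in the time variable $4Kt$ gives (3).

*Global existence.* On a finite interval, $\delta$ is bounded by Assumption 1, so $V$ is bounded. Then $r$, $\xi_1$, $\dot\theta$ and $\theta$ are bounded. Consequently $h$, $\dot h$ and $\Delta$ are bounded, and $h\ge1$.

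By (e), $\Lambda\ge|\dot h|$ once $|\xi|$ is large enough. There $u=\alpha$, and $\dot W$ is bounded above. So $W$, and with it $\xi$, stays bounded. Every maximal solution is therefore global.

*Time-invariant costs.* Here $\delta=0$, so $V\to0$ and $\theta$ converges to the minimizer. Then $h$ is bounded, and (a) gives $\xi\to0$. Hence $\dot\theta,\dots,\theta^{(n-1)}$ tend to zero. ∎

## S5 Background material

**Interpolation inequality [14].** Let $\theta$ be of class $C^n$ on a compact interval of length at least $T_1$. In the supremum norm,

$$\|\theta^{(i)}\|\le C(n,T_1)\Big(\|\theta\|+\|\theta\|^{1-i/n}\|\theta^{(n)}\|^{i/n}\Big),\qquad0\le i\le n. \tag{16}$$

The vector-valued case follows by projecting onto unit vectors.

**Patching [12].** Consider finitely many strict inequalities that are affine in $w$, with coefficients depending continuously on a point of a manifold. If they have a common solution at each point, they have a smooth solution on the whole manifold. Indeed, each pointwise solution works on a neighborhood, and a partition of unity preserves the inequalities. A solution already prescribed near the axis is retained on a smaller neighborhood by including it in the partition.
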